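# The Grid Error of Wasserstein-1 Distances: First Order under Finite Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the discretization error of the forward-difference flux scheme used by multilevel and primal-dual solvers for the Wasserstein-1 distance. For the Euclidean ground metric, the error on a grid of step $h$ is at most $Ch(1+E)$, where $E$ is the relative entropy of the two histograms, and this bound is sharp. The scheme is therefore of first order for all bounded densities, with no smoothness and no logarithmic loss. Its worst-case error is of order $h\log(1/h)$. For the $\ell_\infty$ ground metric, first order fails even for Hölder densities. The main tool is an explicit smoothing that moves any 1-Lipschitz function by $O(\varepsilon)$ in every $L^r$, $r<\infty$, and returns a function with $|\nabla\phi|^2+\varepsilon\|D^2\phi\|\le1$.

## 1. Introduction

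The Wasserstein-1 distance, or Earth Mover's distance, is a standard tool for comparing distributions in imaging and machine learning. It is the value of a minimal flux problem, whose discretization needs only $d$ unknowns per grid point.

Many numerical methods use this formulation. Li et al. [13] and Jacobs et al. [11] designed primal-dual algorithms for its forward-difference discretization, and Liu, Yin, Li and Chow [16] accelerated both by multilevel initialization. For the $\ell_1$ ground metric, the grid problem is an exact network flow formulation [4, 15]. For the Euclidean metric it is not exact, and its fluxes are visibly diffused [19]. Convergent finite element methods were given in [2, 3]. Ndiaye and Seck [17] recently observed first-order convergence of a staggered scheme in experiments. Rates have been proved for related problems: of order $\sqrt h$ for a monotone discretization of dynamic transport [10], and in terms of the regularity of the solution for strongly convex problems with gradient constraints [1]. For the scheme of [13, 16], we know of no earlier rate beyond the $O(\sqrt h)$ that mollification gives.

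The closest analytical results concern vanishing viscosity for uniformly convex Hamilton–Jacobi equations. There the uniform rate is $\varepsilon\log(1/\varepsilon)$ [6, 7] and the $L^1$ rate is $\varepsilon$ [14]. See also [18] for entropic regularization of the distance cost. The Hamilton–Jacobi arguments use comparison principles or semiconcavity. Our scheme is not monotone, and Kantorovich potentials need not be semiconcave or semiconvex.

**Motivations and our contributions.** The tolerances in [16] are calibrated against the *grid error*, the difference between the optimal values on consecutive levels. For the Euclidean metric and photographs of size $64^2,\dots,512^2$, the values reported in [16, Section 6.3] are $9.68,\ 4.74,\ 2.34,\ 1.16$, in units of $10^{-4}$. They halve at each level, although the data are rough and the potentials are only known to be Lipschitz. We ask whether this is a theorem, and which property of the data is responsible. Our results hold in every dimension $d\ge2$.

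- For the Euclidean metric, the error is at most $Ch(1+\text{entropy})$ (Theorem 4.5). This is sharp at every entropy level above a constant (Theorem 5.1).
- A solution on one level yields an explicit feasible, nearly optimal potential on all finer levels (Corollary 4.6).
- Every 1-Lipschitz function is within $O(h)$ in $L^r$ of a 1-Lipschitz piecewise affine function (Corollary 4.7).
- For the $\ell_\infty$ metric, where [16] observes similar halving, the best exponent for bounded densities is $1/2$ (Theorem 5.2).

Section 2 fixes the notation, and Section 3 describes the smoothing. Section 4 proves the upper bounds, and Section 5 proves their sharpness.

## 2. Problem description

Let $\rho^0,\rho^1$ be probability measures on $\Omega=[0,1]^d$, $d\ge2$. We write $|\cdot|$ for the Euclidean norm and $\|D^2v\|$ for the operator norm of a Hessian. Positive constants $c,C$ depend only on $d$ unless stated otherwise.

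### 2.1. Problem settings

For the ground metric $\|x-y\|_p$ and $1/p+1/q=1$, the distance is
$$
W=\max_{u\in\mathcal K}\int u\,d(\rho^0-\rho^1),\qquad \mathcal K=\{u\in \mathrm{Lip}(\Omega):\|\nabla u\|_q\le1\text{ a.e.}\}.\tag{2.1}
$$
We take $p=q=2$ until Section 5.2.

### 2.2. Discretization

Let $h=1/N$ and $\Omega^h=\{0,h,\dots,1\}^d$. The cells $Q_x=x+[-h/2,h/2)^d$, $x\in\Omega^h$, tile the cube $Q=[-h/2,1+h/2]^d$. Put $\rho^j_h(x)=\rho^j(Q_x)$. Every histogram on $\Omega^h$ arises in this way.

The $i$th component of $\nabla_h\phi(x)$ is $(\phi(x+he_i)-\phi(x))/h$ if $x_i<1$, and $0$ if $x_i=1$. Let $\mathrm{div}^h=-\nabla_h^{T}$ and $\mathcal K_h=\{\phi:\|\nabla_h\phi(x)\|_q\le1\ \forall x\in\Omega^h\}$. The discrete problem of [16] and its dual are
$$
W^h=\min\Big\{\sum_x\|m(x)\|_p\,h^d:\ \mathrm{div}^hm=\frac{\rho^0_h-\rho^1_h}{h^d}\Big\}=\max_{\phi\in\mathcal K_h}\sum_x\phi\,(\rho^0_h-\rho^1_h).\tag{2.2}
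$$
For any Lipschitz function $f$,
$$
\Big|\int f\,d\rho^j-\sum_xf\rho_h^j\Big|\le Ch\,\mathrm{Lip}(f).\tag{2.3}
$$

Define the entropies relative to the uniform histogram:
$$
H_h(\rho)=\sum_x\rho_h(x)\log\big((N+1)^d\rho_h(x)\big),\qquad E_h=H_h(\rho^0)+H_h(\rho^1).
$$
We always have $0\le H_h(\rho)\le d\log(N+1)$. If $\rho$ has a density, Jensen's inequality on each cell gives
$$
H_h(\rho)\le\int_\Omega\rho\log\rho+d\log2.\tag{2.4}
$$

## 3. Algorithm description

Sampling does not map $\mathcal K$ into $\mathcal K_h$, and multilinear interpolation does not map $\mathcal K_h$ into $\mathcal K$. In this section we describe one operator that repairs both defects.

### 3.1. Extension of potentials

We extend a grid function to $\Omega$ by multilinear interpolation. We extend a function on $\Omega$ to $Q$ by composing it with the nearest-point projection onto $\Omega$. Reflecting across the faces of $Q$ then gives a function on a flat torus $\mathbb T$ made of $2^d$ copies of $Q$. Functions invariant under these reflections are called *even*, and $\langle f\rangle$ denotes the mean of $f$ over $\mathbb T$.

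An even Lipschitz function $u$ with $|\nabla u|\le\sqrt d$ is called *$\varepsilon$-admissible* if
$$
\big\langle F(|\nabla u|^2-1)\big\rangle\le\frac1{18(d+1)}\Big\langle F\big(\varepsilon^2|\nabla\log F|^2+|\nabla u-\nabla v|^2+\varepsilon\|D^2v\|\big)\Big\rangle\tag{3.1}
$$
for all even Lipschitz $F>0$ with $\varepsilon|\nabla\log F|\le6\sqrt d$ and all even $v\in C^2(\mathbb T)$ with $|\nabla v|\le\sqrt d$.

If $u$ is admissible, so is $-u$. The extension of any $u\in\mathcal K$ is $\varepsilon$-admissible for every $\varepsilon$, because the left side of (3.1) is nonpositive. The discrete counterpart is proved in Appendix A.

**Lemma 3.1.** *There is a constant $M=M(d)\ge3\sqrt d$ such that the extension of every $\phi_h\in\mathcal K_h$ is $\varepsilon$-admissible for $\varepsilon\ge Mh$.*

### 3.2. A two-sided smoothing

> **Algorithm 1.** *Input:* $u$ on $\mathbb T$ and $\varepsilon>0$.
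>
> 1. Set $n=d+1$, $A_0=e^{-u/\varepsilon}$ and $B_0=e^{u/\varepsilon}$.
> 2. For $k=1,\dots,n$, solve $(1-\varepsilon^2\Delta)A_k=A_{k-1}$ and $(1-\varepsilon^2\Delta)B_k=B_{k-1}$.
>
> *Output:* $\mathcal R_\varepsilon u=\frac\varepsilon2\log(B_n/A_n)$.

Logarithms of resolvents were used to approximate distances by Varadhan [20], and exponential weights with Lipschitz exponents are the basis of Davies' method [8]. Combining a regularization from below with one from above follows Lasry and Lions [12] and Bernard [5].

We will show that $\phi=\mathcal R_\varepsilon u$ satisfies
$$
|\nabla\phi|^2+\varepsilon\|D^2\phi\|\le1.\tag{3.2}
$$
Under (3.2), the slack in the gradient constraint absorbs the truncation error.

**Lemma 3.2.** *If $\phi\in C^2(\Omega)$ satisfies (3.2), then $\phi\in\mathcal K$. If also $\varepsilon\ge3\sqrt d\,h$, then $\phi|_{\Omega^h}\in\mathcal K_h$.*

*Proof.* The first claim is clear. Let $S=1-|\nabla\phi|^2$. Then $|\nabla S|\le2S/\varepsilon$, so
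$$
\varepsilon\|D^2\phi(y)\|\le S(y)\le e^{2|x-y|/\varepsilon}S(x).\tag{3.3}
$$
Taylor's formula now gives
$$
|\nabla_h\phi(x)|\le|\nabla\phi(x)|+\frac{\sqrt d\,h}{2\varepsilon}e^{2h/\varepsilon}S(x)\le\Big(1-\frac{S(x)}2\Big)+\frac{S(x)}2.\qquad\square
$$

## 4. Analysis of the grid error

### 4.1. Analysis of Algorithm 1

In this subsection, $\mathbb T$ may be built from a cube of any size. Replacing $u(x)$ by $u(\varepsilon x)/\varepsilon$, we assume that $\varepsilon=1$ and that $u$ is $1$-admissible. The functions $A_k,B_k$ are even and positive, and they are $C^2$ for $k\ge1$ by elliptic regularity. Define
$$
v_k=-\log A_k,\quad w_k=\log B_k,\quad\lambda_k=\frac{A_{k-1}}{A_k},\quad\kappa_k=\frac{B_{k-1}}{B_k}.
$$
The equations of Algorithm 1 become
$$
\lambda_k=1-|\nabla v_k|^2+\Delta v_k,\qquad\kappa_k=1-|\nabla w_k|^2-\Delta w_k,\tag{4.1}
$$
and the output satisfies
$$
\mathcal R_1u=\frac{v_n+w_n}2=u+\frac12\sum_{k=1}^n\log\frac{\lambda_k}{\kappa_k}.\tag{4.2}
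$$
Replacing $u$ by $-u$ exchanges $(v_k,\lambda_k)$ with $(-w_k,\kappa_k)$. Each estimate below therefore has a mirror image.

Informally, $1/\lambda_k$ and $1/\kappa_k$ measure how far one can descend and ascend along a line on which $u$ has slope nearly one. Their logarithms can be large. The next three lemmas show that their ratios are bounded on average, so that the large terms cancel in (4.2). The first lemma contains a resolvent version of Hamilton's matrix Harnack inequality [9].

**Lemma 4.1.** *We have $|\nabla v_k|\le\sqrt d$ for all $k$. For $k\ge2$,*
$$
D^2v_k\preceq\frac{\lambda_k}{2(k-1)}I,\qquad\frac{\lambda_{k+1}}{\lambda_k}\le2,\qquad\Big\langle\frac{\lambda_{k-1}}{\lambda_k}\Big\rangle\le1+d.\tag{4.3}
$$

*Proof.* **Step 1: Pointwise bounds.** Regard $A_0$ as a periodic function on $\mathbb R^d$. For $k\ge1$,
$$
(k-1)!\,A_k(x)=\int_0^\infty\!\!\int_{\mathbb R^d}t^{k-1}e^{-t}\,\frac{e^{-|x-y|^2/4t}}{(4\pi t)^{d/2}}\,A_0(y)\,dy\,dt.
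$$
This is a convolution with a positive kernel, so $|\nabla A_0|\le\sqrt d\,A_0$ implies $|\nabla A_k|\le\sqrt d\,A_k$.

Let $k\ge2$, and normalize the integrand to a probability law of $(t,y)$. Differentiating twice in $x$ gives
$$
D^2v_k=\mathbb E\Big[\frac1{2t}\Big]I-\mathrm{Cov}\Big(\frac{x-y}{2t}\Big).
$$
Moreover, $\mathbb E[1/t]=\lambda_k/(k-1)$ and $\mathbb E[t]=k/\lambda_{k+1}$. This proves the first bound in (4.3), and the second follows from $\mathbb E[t]\,\mathbb E[1/t]\ge1$.

**Step 2: The averaged bound.** Let $F=1/\lambda_k$, $V=\nabla v_k$ and $P=\nabla(v_{k-1}-v_k)$. Then $\nabla F=FP$, and hence $\langle FP\cdot V\rangle=-\langle F\Delta v_k\rangle$. By (4.1) and integration by parts,
$$
\begin{aligned}
\langle F\lambda_{k-1}\rangle&=\big\langle F\big(1-|V+P|^2-P\cdot(V+P)\big)\big\rangle\\
&\le\big\langle F(1-|V|^2+3\Delta v_k)\big\rangle=\big\langle F(\lambda_k+2\Delta v_k)\big\rangle\le1+\frac d{k-1}.\qquad\square
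\end{aligned}
$$

Lemma 4.1 gives no upper bound for $Y=\lambda_2/\lambda_1$. This is the only place where (3.1) is needed.

**Lemma 4.2.** $\langle Y^{5/3}\rangle\le18^{5/3}$.

*Proof.* Let $s=2-\frac1{d+1}\in[\frac53,2)$, $\alpha=2s-1$ and $\gamma=s-1$. Take
$$
F=Y^s/\lambda_2=\exp(su-\alpha v_1+\gamma v_2).
$$
Write $U=\nabla u$ and $P_k=U-\nabla v_k$. Since $\alpha-\gamma=s$, we have $R:=\nabla\log F=\alpha P_1-\gamma P_2$. Also $|R|\le(s+\alpha+\gamma)\sqrt d\le6\sqrt d$.

**Step 1: An identity.** By (4.1),
$$
\langle F\lambda_k\rangle=\big\langle F\big(1-|U-P_k|^2-R\cdot(U-P_k)\big)\big\rangle,\qquad k=1,2.
$$
Combine these with weights $\alpha$ and $-\gamma$. The terms linear in $U$ add up to $(2-s)R\cdot U$, and $\langle FR\cdot U\rangle=\langle F(R\cdot P_2-\Delta v_2)\rangle$. Therefore
$$
\langle F(\alpha\lambda_1-\gamma\lambda_2)\rangle=\Big\langle F\Big(s(1-|U|^2)-\frac{\Delta v_2}{d+1}+\Phi\Big)\Big\rangle,\tag{4.4}
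$$
where $\Phi=|R|^2+(2-s)R\cdot P_2-\alpha|P_1|^2+\gamma|P_2|^2$.

**Step 2: Bounding the three terms.** Substituting $\alpha P_1=R+\gamma P_2$ gives
$$
\alpha\Phi=2(s-1)|R|^2-s(2s-3)R\cdot P_2+s(s-1)|P_2|^2.
$$
Here $0\le s(2s-3)\le2$, the two other coefficients are at least $10/9$, and $\alpha\le3$. Thus
$$
\Phi\ge\tfrac1{27}(|R|^2+|P_2|^2).
$$
By (4.3), the matrix $\frac{\lambda_2}2I-D^2v_2$ is positive semidefinite, so its norm is at most its trace. This gives
$$
-\frac{\Delta v_2}{d+1}\ge\frac{\|D^2v_2\|}{d+1}-\frac{\lambda_2}2.
$$
Finally, (3.1) with $v=v_2$ gives
$$
s\langle F(1-|U|^2)\rangle\ge-\frac1{9(d+1)}\big\langle F(|R|^2+|P_2|^2+\|D^2v_2\|)\big\rangle.
$$
Since $9(d+1)\ge27$, the right side of (4.4) is at least $-\frac12\langle F\lambda_2\rangle$.

**Step 3: Conclusion.** We have $F\lambda_2=Y^s$, $F\lambda_1=Y^{s-1}$ and $\gamma-\frac12\ge\frac16$. Hence
$$
\langle Y^s\rangle\le18\langle Y^{s-1}\rangle\le18\langle Y^s\rangle^{1-1/s}.
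$$
So $\langle Y^s\rangle^{1/s}\le18$, and the lemma follows because $s\ge5/3$. $\square$

It remains to compare the descending and ascending quantities. Let $Z=\kappa_1/\lambda_1$.

**Lemma 4.3.** $\langle Z^{5/9}\rangle+\langle Z^{-5/9}\rangle\le C$.

*Proof.* Let $F=(A_2B_1)^{1/3}$. Since $A_0B_0=1$, we have $F=(\lambda_1\lambda_2\kappa_1)^{-1/3}$. Put $V=\nabla v_2$ and $P=\nabla(w_1-v_2)$, so that $\nabla F=FP/3$. By (4.1) and (4.3),
$$
\begin{aligned}
\langle F\kappa_1\rangle&=\big\langle F\big(1-|V+P|^2+\tfrac13P\cdot(V+P)\big)\big\rangle\le\big\langle F\big(1-|V|^2-\tfrac53P\cdot V\big)\big\rangle\\
&=\langle F(\lambda_2+4\Delta v_2)\rangle\le(1+2d)\langle F\lambda_2\rangle.
\end{aligned}
$$
In terms of $Y$ and $Z$, this reads
$$
\langle Z^{2/3}Y^{-1/3}\rangle\le(1+2d)\langle Y^{2/3}Z^{-1/3}\rangle.
$$
Let $J_\pm=\langle Z^{\pm5/9}\rangle$. These are finite because $Z$ is continuous and positive. Hölder's inequality gives
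$$
J_+\le\langle Z^{2/3}Y^{-1/3}\rangle^{5/6}\langle Y^{5/3}\rangle^{1/6},\qquad\langle Y^{2/3}Z^{-1/3}\rangle\le\langle Y^{5/3}\rangle^{2/5}J_-^{3/5}.
$$
With Lemma 4.2, we obtain $J_+\le CJ_-^{1/2}$. The same argument for $-u$ gives $J_-\le CJ_+^{1/2}$. Hence both are bounded. $\square$

**Theorem 4.4.** *If $u$ is $\varepsilon$-admissible, then $\phi=\mathcal R_\varepsilon u$ satisfies (3.2), and*
$$
\Big\langle\exp\frac{|\phi-u|}{(d+1)^2\varepsilon}\Big\rangle\le C.\tag{4.5}
$$

The constant does not depend on $\varepsilon$ or on the size of $\mathbb T$. In particular, $\langle|\phi-u|^r\rangle^{1/r}\le Cr\varepsilon$ for $1\le r<\infty$.

*Proof.* We keep $\varepsilon=1$.

**Step 1: Proof of (3.2).** By (4.3), $D^2v_n\preceq\frac{\lambda_n}{2d}I$. So $S:=1-|\nabla v_n|^2=\lambda_n-\Delta v_n\ge\lambda_n/2$. Every eigenvalue of $D^2v_n$ is at most $\frac{\lambda_n}{2d}\le S$ and at least $\Delta v_n-\frac{d-1}{2d}\lambda_n\ge-S$. Thus $v_n$ satisfies (3.2), and by symmetry so does $w_n$. Since (3.2) is a convex condition, it holds for their average $\phi$.

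**Step 2: Proof of (4.5).** We have
$$
\log\frac{\lambda_k}{\kappa_k}=-\log Z+\sum_{j=1}^{k-1}\Big(\log\frac{\lambda_{j+1}}{\lambda_j}-\log\frac{\kappa_{j+1}}{\kappa_j}\Big).
$$
By (4.2), $2(\phi-u)$ is therefore a sum of $\sum_{k\le n}(2k-1)=n^2$ functions $X_l$. Lemmas 4.1–4.3 and their mirror images give $\langle e^{|X_l|/2}\rangle\le C$ for each of them. By convexity, $e^{|\phi-u|/n^2}\le n^{-2}\sum_le^{|X_l|/2}$. Taking the mean proves (4.5). $\square$

### 4.2. The error of the distance

**Theorem 4.5.** *For $p=2$, all probability measures $\rho^0,\rho^1$ on $\Omega$, and all $h=1/N$,*
$$
|W^h-W|\le Ch\,(1+E_h).
$$

By (2.4), the error is $O(h)$ whenever both densities lie in $L\log L$. In particular, $|W^{2h}-W^h|=O(h)$ for all bounded densities, which is the order observed in [16]. For arbitrary measures, the error is $O(h\log(1/h))$.

*Proof.* Let $\varepsilon=Mh$, and let $u$ be the extension of a maximizer of either (2.1) or (2.2). By Section 3.1, $u$ is $\varepsilon$-admissible. By Theorem 4.4 and Lemma 3.2, $\phi=\mathcal R_\varepsilon u$ is feasible for both problems.

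The function $G=|\phi-u|/(n^2\varepsilon)$ is even and oscillates by at most $C$ on each $Q_x$. So (4.5) gives $(N+1)^{-d}\sum_xe^{G(x)}\le C$. By Jensen's inequality,
$$
\sum_xG\rho^j_h\le H_h(\rho^j)+\log\Big((N+1)^{-d}\sum_xe^{G(x)}\Big)\le H_h(\rho^j)+C.
$$
Consequently,
$$
\Big|\sum_x(\phi-u)(\rho^0_h-\rho^1_h)\Big|\le Ch(1+E_h).\tag{4.6}
$$
If $u$ comes from (2.1), then (2.3) and (4.6) give $W^h\ge W-Ch(1+E_h)$. If $u$ comes from (2.2), they give $W\ge W^h-Ch(1+E_h)$. $\square$

### 4.3. Cross-level transfer and finite elements

Assumption 4 of [16] postulates, among other things, that the optimal gradients on consecutive levels have squared $L^2$ distance $O(h^\nu)$. The experiments there suggest $\nu\approx1$. We obtain this exponent without any assumption on the solutions, provided that the transfer is done by Algorithm 1 and the norm is weighted by the flux.

**Corollary 4.6.** *Let $u$ extend a maximizer of (2.2), and let $\phi=\mathcal R_{Mh}u$. On every grid of step $h'\le h$, we have $\phi\in\mathcal K_{h'}$. Every optimal pair $(m^*,\phi^*)$ on that grid satisfies*
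$$
\frac12\sum_x|m^*|\,|\nabla_{h'}\phi-\nabla_{h'}\phi^*|^2\,h'^d\le W^{h'}-\sum_x\phi\,(\rho^0_{h'}-\rho^1_{h'})\le Ch(1+E_h+E_{h'}).
$$

*Proof.* Feasibility follows from Lemma 3.2. The second inequality follows from (2.3), (4.6) and Theorem 4.5 on both grids. By optimality, $m^*=-|m^*|\nabla_{h'}\phi^*$. So the middle term equals $\sum_x|m^*|(1-\nabla_{h'}\phi^*\cdot\nabla_{h'}\phi)h'^d$. The first inequality follows because $|a-b|^2\le2(1-a\cdot b)$ when $|a|,|b|\le1$. $\square$

The smoothing also applies to unstructured meshes.

**Corollary 4.7.** *Consider a shape-regular simplicial mesh of $\Omega$ with element diameters at most $h$. For every $u\in\mathcal K$, there is a continuous piecewise affine $u_h\in\mathcal K$ with*
$$
\int_\Omega\exp\frac{|u-u_h|}{Ch}\le C.
$$
*Here $C$ also depends on the shape constant. In particular, $\|u-u_h\|_{L^r}\le Crh$ for $1\le r<\infty$. Restricting (2.1) to piecewise affine functions changes its value by $O(h)$ for densities in $L\log L$.*

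*Proof.* Build $\mathbb T$ from $\Omega$. Let $u_h$ be the nodal interpolant of $\phi=\mathcal R_\varepsilon u$, where $\varepsilon\ge h$. The standard interpolation estimate and (3.3) give $|\nabla u_h-\nabla\phi|\le C(h/\varepsilon)S$ on every element. If $\varepsilon$ is a large multiple of $h$, this is at most $S/2$, so $|\nabla u_h|\le1$. Since $|u_h-\phi|\le h$, the exponential bound follows from (4.5). The last claim follows from Jensen's inequality, as in the proof of Theorem 4.5. $\square$

## 5. Sharpness of the estimates

### 5.1. The effect of entropy

**Theorem 5.1.** *Let $p=2$. There is $E_0=E_0(d)$ such that, whenever $E_0\le E\le\log(1/h)$, some densities satisfy $E_h\le E$ and $W^h-W\ge chE$.*

Since $E_h\le2d\log(N+1)$ always holds, this matches Theorem 4.5 up to constants for all entropy bounds $E\ge E_0$.

*Proof.* **Step 1: A feasible potential.** Let $\delta=e^{-E/4}\ge h^{1/4}$. For large $E_0$, both $\delta$ and $h/\delta$ are small. Put
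$$
y=(1+\delta-x_1,\ 1+\delta-x_2)\in[\delta,1+\delta]^2,\qquad r=|y|,\qquad(a,b)=y/r.
$$
Define
$$
\phi=r+h\,k(y)\log(r/\delta),\qquad k(y)=\tfrac12ab(a+b)-\tfrac14.
$$
Let $L=1+\log(r/\delta)$. Up to sign, the forward difference quotients in $(x_1,x_2)$ are the backward ones in $y$. By Taylor's formula, the latter equal
$$
(a,b)-\frac h{2r}(b^2,a^2)+h\nabla_y\big(k\log(r/\delta)\big)+O(h^2L/r^2).
$$
Since $k$ is homogeneous of degree zero, the squared norm of this vector is
$$
1-\frac hr\,ab(a+b)+\frac{2hk}r+O\Big(\frac{h^2L^2}{r^2}\Big)=1-\frac h{2r}+O\Big(\frac{h^2L^2}{r^2}\Big).
$$
This is at most $1$, because $hL^2/r\le Ch/\delta$ is small. Setting a component to zero at the boundary only decreases the norm. So $\phi\in\mathcal K_h$, and also $\mathrm{Lip}(\phi)\le C$.

**Step 2: The densities.** On $T=[3,4]^2$ we have $k\ge k(3,4)>1/12$. Let $y$ be uniform on $T/4$ under $\rho^0$ and uniform on $\delta T$ under $\rho^1$. Let the remaining coordinates be independent and uniform. By (2.4), $E_h\le E/2+C\le E$.

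Transport by dilation shows that $W\le\int r\,d(\rho^0-\rho^1)$. Testing (2.2) with $\phi$ and using (2.3), we get
$$
W^h-W\ge\frac h{12}\log\frac1{4\delta}-Ch\ge chE.\qquad\square
$$

### 5.2. The effect of the ground metric

For $p=1$, the set $\mathcal K_h$ consists exactly of the restrictions of functions in $\mathcal K$. Thus $|W^h-W|\le Ch$, as is well known [4, 15]. The case $p=\infty$ behaves differently.

**Theorem 5.2.**

1. *For every $p\in[1,\infty]$ and all $\rho^0,\rho^1$, we have $|W^h-W|\le C\sqrt h$.*
2. *Let $p=\infty$ and $0<\sigma<1$. There are fixed densities in $C^\sigma(\Omega)$ such that $W^h-W\ge c_\sigma h^{(1+\sigma)/2}$ for all small $h$.*

*Proof.* **Step 1: The upper bound.** We may assume $\delta=\sqrt h\le1/4$. Let $\eta_\delta$ be a standard mollifier of radius $\delta$. Extend $u\in\mathcal K$ to $\mathbb R^d$ with the same Lipschitz constant. Then $u*\eta_\delta$ is within $C\delta$ of $u$, and $\|\nabla_h(u*\eta_\delta)\|_q\le1+Ch/\delta$. Dividing by this factor gives $W^h\ge W-C\sqrt h$.

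Conversely, let $u$ extend $\phi_h\in\mathcal K_h$, and let $z=\nabla_h\phi_h(x)$ on $Q_x$. In the notation of Appendix A, $\partial_iu-z_i=\sum_xz_i(x)\zeta_{i,x}$. Each $\zeta_{i,x}$ is bounded, has integral zero, and has support of diameter at most $Ch$. Hence $|(\nabla u-z)*\eta_\delta|\le Ch/\delta$ on $[\delta,1-\delta]^d$, and there $\|\nabla(u*\eta_\delta)\|_q\le1+Ch/\delta$. Divide by this factor and compose with the coordinatewise projection onto $[\delta,1-\delta]^d$. The result lies in $\mathcal K$ and gives $W\ge W^h-C\sqrt h$.

**Step 2: The densities.** Let $t=x_1+x_2$, $\xi=x_1-x_2$ and $\omega_k=4\pi2^k$. Define
$$
\chi(\xi)=\mathbf 1_{\{|\xi|\le1/4\}}(1+\cos4\pi\xi)\Big(1+(1-2^{-\sigma})\sum_{k\ge2}2^{-k\sigma}\cos\omega_k\xi\Big).
$$
This function is nonnegative. It is $C^\sigma$, since the series is a Weierstrass function and the first cosine factor vanishes at $\pm1/4$. By orthogonality,
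$$
\int\chi\cos\omega_k\xi\,d\xi=\tfrac12(1-2^{-\sigma})2^{-k\sigma}\int\chi\,d\xi,\qquad k\ge2.
$$
Let $\rho^1$ be proportional to $\beta(t)\chi(\xi)$, where $\beta\ge0$ is a smooth bump supported in $[\frac12,\frac34]$. Let $\rho^0$ be its translate by $(e_1+e_2)/4$. Both are supported in $\Omega$, and $W\le1/4$.

**Step 3: A feasible potential.** For small $h$, choose $\omega=\omega_k\in[\frac12h^{-1/2},h^{-1/2}]$. Let $\Lambda=-h^{-1}\log\cos\omega h$, which lies in $[\frac18,1]$, and define
$$
\phi=\frac t2+\frac{\sqrt h}{30}e^{\Lambda t}\cos\omega\xi.
$$
Its first two forward difference quotients are exactly $\frac12-\tau$ and $\frac12+\tau$, where
$$
\tau=\frac{e^{\Lambda t}\tan(\omega h)\sin\omega\xi}{30\sqrt h},\qquad|\tau|\le\frac{2e^2}{30}<\frac12.
$$
Thus $\|\nabla_h\phi\|_1\le1$, so $\phi\in\mathcal K_h$. Also $\mathrm{Lip}(\phi)\le C$. By (2.3),
$$
W^h-W\ge\frac{\sqrt h}{30}(e^{\Lambda/2}-1)\int e^{\Lambda t}\cos\omega\xi\,d\rho^1-Ch\ge c_\sigma h^{(1+\sigma)/2}
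$$
for small $h$. $\square$

### 5.3. Summary of rates

| Ground metric | Bounded densities | Arbitrary measures |
|---|---|---|
| $p=1$ (known) | $O(h)$ | $O(h)$ |
| $p=2$ | $O(h)$, sharp | $O(h\log(1/h))$, sharp |
| $p=\infty$ | $O(h^{1/2})$, sharp exponent | $O(h^{1/2})$, sharp exponent |

Sharpness refers to the worst case in each class, with a sufficiently large bound on the densities in the middle column.

## 6. Conclusion

For the Euclidean ground metric, entropy alone controls the grid error of the minimal flux scheme. This explains the first-order behavior observed on images in [16]. The similar behavior observed for $p=\infty$ must rely on further properties of those images. The proof shows that the continuous and discrete sets of feasible potentials are within $O(h)$ of each other in an exponential norm.

We have not proved the unweighted estimates on optimal solutions that are assumed in [16]. The sharp rate for $p\notin\{1,2,\infty\}$ also remains open.

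## Appendix A. The proof of Lemma 3.1

Let $\varepsilon\ge h$, let $u$ extend $\phi_h$, and put $z=\nabla_h\phi_h$. All integrands in (3.1) are even, so it suffices to integrate over $Q$.

**Step 1: Reduction to functions of mean zero.** For $a\in\{0,h,\dots,1\}$, let $\psi_a$ be the hat function of the node $a$ on $[0,1]$, extended by constants to $[-h/2,1+h/2]$. Then $\sum_a\psi_a=1$ and $\int\psi_a=h$, including for $a=0,1$. For $x\in\Omega^h$ with $x_i<1$, define
$$
\omega_{i,x}(y)=\mathbf 1_{(x_i,x_i+h)}(y_i)\prod_{j\ne i}\psi_{x_j}(y_j),\qquad\zeta_{i,x}=\omega_{i,x}-\mathbf 1_{Q_x}.
$$
Sums over $x$ below run over these nodes. We have
$$
\partial_iu=\sum_xz_i(x)\omega_{i,x},\qquad\sum_x\omega_{i,x}=\mathbf 1_{\{0<y_i<1\}}.
$$
Hence $|\partial_iu|\le1$, and $(\partial_iu)^2\le\sum_xz_i(x)^2\omega_{i,x}$ by convexity. Since $|z(x)|\le1$, it follows that
$$
\int_QF(|\nabla u|^2-1)\le\sum_i\sum_x\int_QF\zeta_{i,x}\,z_i(x)^2.\tag{A.1}
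$$
Each $\zeta_{i,x}$ has integral zero, is bounded by $1$, and is supported in the box $T_x=Q\cap(x+[-h,h]^d)$. These boxes have bounded overlap. Since $h|\nabla\log F|\le6\sqrt d$, we have $\max_{T_x}F\le C\min_{T_x}F$.

Fix $i$, let $g=\partial_iv$, and let $\bar g_x$ be the mean of $g$ on $T_x$. Poincaré's inequality gives
$$
\int_{T_x}|g-\bar g_x|\le Ch\int_{T_x}\|D^2v\|.\tag{A.2}
$$
In (A.1) we split
$$
z_i(x)^2=(z_i(x)^2-\bar g_x^2)+(\bar g_x^2-g^2)+g^2.
$$

**Step 2: The first term.** Since $\zeta_{i,x}$ has integral zero, Poincaré's inequality also gives $|\int F\zeta_{i,x}|\le Ch\int_{T_x}|\nabla F|$. By Young's inequality, the first term contributes at most
$$
C\frac h\varepsilon\int_{T_x}F\big(\varepsilon^2|\nabla\log F|^2+|z_i(x)-\bar g_x|^2\big).
$$
Choose a grid cube $\Gamma\subset\Omega\cap T_x$ with edge $[x,x+he_i]$. On $\Gamma$, the function $\partial_iu-\bar g_x$ is a multilinear polynomial whose value at $x$ is $z_i(x)-\bar g_x$. Equivalence of norms on such polynomials, the bound $|g|\le\sqrt d$, and (A.2) give
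$$
h^d|z_i(x)-\bar g_x|^2\le C\int_\Gamma|\partial_iu-\bar g_x|^2\le C\int_{T_x}\big(|\nabla u-\nabla v|^2+h\|D^2v\|\big).
$$

**Step 3: The other terms.** By (A.2), the second term contributes at most $Ch\int_{T_x}F\|D^2v\|$. For the third term, we first sum over $x$:
$$
\sum_x\zeta_{i,x}=\mathbf 1_{\{1-h/2<y_i<1\}}-\mathbf 1_{\{-h/2<y_i<0\}}\quad\text{a.e. in }Q.
$$
Since $v$ is even, $g$ vanishes on the face $y_i=1+h/2$. Integrating $\partial_ig$ from this face shows that the total contribution of the third term is at most
$$
\int_{Q\cap\{y_i>1-h/2\}}Fg^2\le Ch\int_QF\|D^2v\|.
$$
Summing all contributions, we obtain
$$
\int_QF(|\nabla u|^2-1)\le C\frac h\varepsilon\int_QF\big(\varepsilon^2|\nabla\log F|^2+|\nabla u-\nabla v|^2+\varepsilon\|D^2v\|\big).
$$
This implies (3.1) once $\varepsilon/h$ exceeds a constant depending only on $d$. $\square$
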